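\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\usepackage[british]{babel}
\DeclareRobustCommand{\bbinom}{\genfrac{[}{]}{0pt}{}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\term}[1]{\textbf{\textit{#1}}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{note}{Note}
\numberwithin{equation}{section}

\title{The MacWilliams Identity for Hermitian Matrices\\ over Finite Chain Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

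\begin{abstract}
The weight distribution of a code is a basic measure of its error-correcting strength, and a MacWilliams Identity recovers it from the dual code. For Hermitian matrices over a finite field, Friedlander wrote this identity as a functional transformation in a negative-$q$ algebra. In this paper that theorem is extended to additive codes of Hermitian or skew-Hermitian matrices over any finite commutative chain ring with involution, provided that the involution acts non-trivially on the residue field or that the residue field has odd order. Codewords are counted by congruence class, and the dual enumerator is obtained by substituting explicit polynomials into a twisted product. Symmetric and alternating matrices in odd characteristic are included, which answers, for odd $q$, Friedlander's question about the symmetric and quadratic association schemes. The eigenvalues of the schemes are shown to be products of eigenvalues over the residue field and Gauss sums. When the involution acts non-trivially on the residue field we also find the moments of the weight distribution and, for odd minimum distance, a sharp Singleton bound that holds for all codes, additive or not.
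\end{abstract}

\section{Introduction}

Error-correcting codes with the rank metric are used in network coding, in space-time coding and in cryptography. In several of these applications the natural alphabet is a finite ring rather than a field, and Kamche and Mouaha \cite{KM} have developed rank metric codes over such rings. In either setting one wants to know how large a code can be and how its weights are distributed. Both questions are usually approached through the dual code.

Delsarte \cite{DelsarteThesis} showed that the distributions of a code and its dual are related by the eigenvalues of an association scheme. Over a finite field these eigenvalues are known for general \cite{DelsarteBilinear}, alternating \cite{DG}, Hermitian \cite{Stanton}\cite{SchmidtH} and symmetric \cite{SchmidtS} matrices. Gadouleau and Yan \cite{GY} introduced a $q$-product which turns the relation for general matrices into a substitution of two polynomials. Friedlander, Bouganis and Gadouleau \cite{FBG} did the same for alternating matrices, and Friedlander \cite[Theorem 4.6]{FH} for Hermitian matrices, asking whether such a product exists for more general translation schemes. The three results and the Hamming case were unified in \cite{FK} for a class of self-dual metric schemes. That paper asks in particular whether the symmetric and quadratic schemes can be reached.

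Over chain rings most of the work concerns general matrices. Blanco-Chac\'on, Boix, Greferath and Hieta-aho \cite{BBGH} related the binomial moments of dual codes. Kawamura \cite{KawamuraM} identified the eigenvalues as multivariate affine $q$-Krawtchouk polynomials, and Watanabe \cite{Watanabe} derived them by recurrences for Galois rings of length two. For forms, related character sums over orbits of the Iwahori subgroup occur in the work of Sato and Hironaka on local densities \cite{SH}\cite{Hironaka}. The closest study for symmetric matrices is a note of Kawamura \cite{KawamuraS}, which reports results obtained so far on their eigenvalues over a chain ring. We have not compared its formulae with ours, and we claim no priority for the symmetric case of the eigenvalue formula in Theorem \ref{thm:eigen}.

This paper proves a functional MacWilliams Identity, Theorem \ref{thm:main}, for Hermitian and skew-Hermitian matrices over a finite commutative chain ring of any length. We assume only that the involution is non-trivial on the residue field or that this field has odd order. The identity of \cite{FH} is the case of length one with a non-trivial involution. Length one with the trivial involution gives the symmetric and quadratic schemes over fields of odd order, as asked in \cite{FK}. For greater length the rank enumerator no longer suffices, even for Hermitian matrices (Example \ref{ex:rank}), so we count codewords by congruence class. The idea of a product with a shifted parameter is taken from \cite{GY} and \cite{FH}. Our proof, however, does not match recurrences against known eigenvalues. It evaluates the character sums directly, by alternately splitting off an invertible block and shortening the ring.

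The paper is organised as follows. Section \ref{sec:prelim} describes the congruence classes, the dual of a code and the Gauss sums that we need. Section \ref{sec:product} defines the product and uses it to enumerate the whole matrix space. Section \ref{sec:macw} finds the eigenvalues and proves the identity. Section \ref{sec:moments} treats involutions that are non-trivial on the residue field. There we derive the moments, extend Schmidt's Singleton bound \cite{SchmidtH} for odd minimum distance to chain rings, and determine the distribution of the linear codes that attain it.

Two cases are left open. Our arguments do not apply when the residue field has even order and is fixed by the involution, and we do not settle the question of \cite{FH} for arbitrary translation schemes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hermitian Matrices over a Chain Ring}

Let $R$ be a finite commutative chain ring with maximal ideal $\pi R$ and length $m$, so that $\pi^m=0\neq\pi^{m-1}$. Write $R_n=R/\pi^nR$, and let $\F=R_1$ have $\kappa$ elements. Let $x\mapsto\overline{x}$ be an automorphism of $R$ of order at most two. Throughout the paper one of the following holds.
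\begin{itemize}
\item[(U)] The involution is non-trivial on $\F$. We then write $\kappa=q^2$ and $b=-q$.
\item[(O)] The involution is trivial on $\F$ and $\kappa$ is odd.
\end{itemize}
Case (U) includes $\F_{q^2}[\pi]/(\pi^m)$ and the Galois rings $GR(p^m,2r)$ for every prime $p$. Case (O) includes $\mathbb{Z}/p^m\mathbb{Z}$ for odd $p$, and $\F[\pi]/(\pi^m)$ with $\overline\pi=-\pi$.

In both cases some $c+\overline c$ is a unit, so we may fix $\theta\in R$ with $\theta+\overline\theta=1$. We may also assume that $\overline\pi=\eta\pi$ with $\eta=\pm1$. Indeed, in case (O) one of $\pi\pm\overline\pi$ generates $\pi R$. In case (U) we have $\overline\pi=u\pi$ and some $c+u\overline c$ is a unit, so $c\pi+\overline{c\pi}$ is a generator. We take $\eta=1$ in case (U) and when $m=1$.

\begin{defn}
For $\epsilon=\pm1$, a square matrix $H$ is \term{$\epsilon$-Hermitian}, or has \term{sign} $\epsilon$, if its conjugate transpose satisfies $H^\dag=\epsilon H$. The group of such matrices of size $t$ over $R_n$ is $\HH^\epsilon_t(R_n)$. The matrices $H$ and $P^\dag HP$, with $P$ invertible, are \term{congruent}.
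\end{defn}

Every matrix $H$ of sign $\epsilon$ equals $Z+\epsilon Z^\dag$ with $Z=\theta H$. It follows that such matrices lift from $R_n$ to $R$, and that those divisible by $\pi^i$ are the matrices $\pi^iH'$ with $H'$ of sign $\epsilon\eta^i$.

\subsection{Congruence Classes}

The next lemma is the classical Jordan splitting (see \cite{Jacobowitz} for local fields). We give the proof because its invariants are used later.

\begin{lem}\label{lem:jordan}
Every $H\in\HH_t^\epsilon(R)$ is congruent to $H_0\oplus\pi H_1\oplus\dots\oplus\pi^{m-1}H_{m-1}\oplus0$, where $H_i$ is invertible (possibly empty) of sign $\epsilon\eta^i$. For given $t$, the class of $H$ determines and is determined by the classes of the $H_i$ modulo $\pi$.
\end{lem}

\begin{proof}
Let $H=\pi^iH'$ with $H'\not\equiv0\pmod\pi$. After a congruence, $H'\equiv A\oplus0\pmod \pi$ with $A$ invertible. The upper left block of $H'$ can then be used to clear its rows and columns, and the splitting follows by induction on $t$.

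For $i<m$, the module $M_i=\{v\in R^t: Hv\in\pi^iR^t\}$ carries the $\F$-valued form
\begin{equation}\label{eq:invariant}
(v,v')\mapsto \pi^{-i}v^\dag Hv' \bmod \pi .
\end{equation}
In a splitting only the block $\pi^iH_i$ contributes to this form. Its non-degenerate quotient is therefore $H_i$ modulo $\pi$, whose class is thus an invariant.

Conversely, let $A$ and $A+E$ be invertible of the same sign, with $E\equiv0\pmod{\pi^l}$ and $l\ge1$. Then $P=I+\theta A^{-1}E$ satisfies $P^\dag AP\equiv A+E\pmod{\pi^{2l}}$. By iteration, invertible matrices that are congruent modulo $\pi$ are congruent.
\end{proof}

We call $\pi^iH_i$ the \term{layer} $i$ of $H$. Over $\F$, a non-singular form of one of our kinds is Hermitian or skew-Hermitian and classified by its size, or symmetric and classified by its size and the square class of its determinant, or alternating and classified by its even size. So the classes $[H]$ of sign $\epsilon$ form a cancellative commutative monoid under $[H][H']=[H\oplus H']$, and we call them \term{monomials}. This monoid is generated by $X=[0]$, of size one, and the \term{blocks} $[\pi^iU]$. Here $U$ is invertible of size two if layer $i$ is alternating, and of size one otherwise. In case (U) there is one block $Y_i$ in each layer, and the monomials are the ordinary monomials in $Y_0,\dots,Y_{m-1},X$.

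For $H$ of size $t$ let $k_i(H)$ be the size of $H_i$, and put
\[
s_i(H)=t-k_0(H)-\dots-k_{i-1}(H)\qquad(0\le i\le m).
\]
Thus $s_0$ is the size and $s_m$ is the exponent of $X$. The \term{rank} of $H$ is $\rk H=t-s_m(H)$, the number of non-zero invariant factors, as in \cite{KM}.

\begin{defn}
A \term{code} is a non-empty subset $\CC\subseteq\HH_t^\epsilon(R)$, and it is \term{additive} if it is a subgroup. Its \term{minimum distance} is the least rank of a difference of distinct codewords. Its \term{weight enumerator} is $W_\CC=\sum_{H\in\CC}[H]$.
\end{defn}

In case (U) with $m=1$ this is the rank weight enumerator of \cite{FH}.

\subsection{Inner Product and Dual Codes}

Fix a character $\psi$ of the additive group $\{x\in R:\overline x=\eta^{m-1}x\}$ that is non-trivial on the elements of this group lying in $\pi^{m-1}R$. For $x\in R_n$ put
\[
\psi_n(x)=\psi(\pi^{m-n}x)\quad\text{if }\overline x=\eta^{n-1}x,\qquad\qquad \chi_n(x)=\psi_n(x+\eta^{n-1}\overline x).
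\]
We have $\chi_n(\theta x)=\psi_n(x)$ whenever the latter is defined. Hence $\chi_n$ is non-trivial on every non-zero ideal of $R_n$.

Let $H$ and $J$ be matrices of size $t$ over $R_n$ with signs $\epsilon_1$ and $\epsilon_2$, where $\epsilon_1\epsilon_2=\eta^{n-1}$. Their \term{inner product} is $\langle H,J\rangle_n=\psi_n(\Tr HJ)$, and we omit the subscript when $n=m$. Since $\overline{\Tr HZ}=\epsilon_1\Tr HZ^\dag$, we have
\begin{equation}\label{eq:polar}
\langle H,Z+\epsilon_2Z^\dag\rangle_n=\chi_n(\Tr HZ)
\end{equation}
for all $Z$. This identity and its mirror image show that the pairing is perfect. Also
\begin{equation}\label{eq:descend}
\langle\pi H,J\rangle_n=\langle H,J\rangle_{n-1},\qquad \langle H,\pi^{n-1}E\rangle_n=\langle H,E\rangle_1 .
\end{equation}

From now on we fix a sign $\varepsilon$ and put $\varepsilon'=\varepsilon\eta^{m-1}$.

\begin{defn}
The \term{dual} of an additive code $\CC\subseteq\HH_t^\varepsilon(R)$ is
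\[
\CC^\perp=\{J\in\HH_t^{\varepsilon'}(R):\langle H,J\rangle=1\text{ for all }H\in\CC\}.
\]
\end{defn}

Then $|\CC||\CC^\perp|=|\HH_t^{\varepsilon'}(R)|$. For the $\F_q$-linear codes of \cite{FH} this is the dual defined there.

The following notation refers to the sign $\varepsilon'$. Let $\PP_n$ be the complex span of the monomials that involve only $X$ and the layers $i<n$. By Lemma \ref{lem:jordan} we may identify these monomials with the classes over $R_n$. If $E\in\HH_s^{\varepsilon'\eta^i}(\F)$ is congruent to $A\oplus0_r$ with $A$ non-singular, we write $[E]_i=[\pi^iA]X^r$, using any lift of $A$. Finally,
\[
h_i(s)=\big|\HH_s^{\varepsilon'\eta^i}(\F)\big|=e_i^{\,s}\kappa^{s(s-1)/2},
\]
where $e_i=q$ in case (U), while in case (O) $e_i$ is $\kappa$ for a symmetric layer and $1$ for an alternating layer. We have $|\HH_t^{\varepsilon'}(R_n)|=h_0(t)\cdots h_{n-1}(t)$.

\subsection{Gauss Sums and Negative-$q$ Gaussian Coefficients}

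Let $U$ and $V$ be invertible over $R_l$, of sizes $u$ and $k$, with signs whose product is $\eta^{l-1}$. Define
\[
g_l(U,V)=\sum_{Z\in R_l^{u\times k}}\langle U,ZVZ^\dag\rangle_l .
\]

\begin{lem}\label{lem:gauss}
We have $g_0=1$ and $g_l(U,V)=\kappa^{uk}g_{l-2}(\eta U,V)$ for $l\ge2$. In case (U), $g_l(U,V)=b^{ukl}$ for all $l$. In case (O),
\[
g_1(U,V)=\begin{cases}\varrho(\det U)^k\varrho(\det V)^u\,\mathfrak g^{uk}&\text{if $U,V$ are symmetric},\\ \kappa^{uk/2}&\text{if $U,V$ are alternating},\end{cases}
\]
where $\varrho$ is the quadratic character of $\F$ and $\mathfrak g=\sum_{z\in\F}\psi_1(z^2)$.
\end{lem}

\begin{proof}
Let $l\geq2$. By \eqref{eq:polar}, replacing $Z$ by $Z+\pi^{l-1}W$ multiplies the summand by $\chi_l(\pi^{l-1}\Tr UWVZ^\dag)$. Averaging over $W$ removes every $Z\not\equiv0\pmod\pi$. Putting $Z=\pi Z'$ and using $\pi\overline\pi=\eta\pi^2$ gives the recurrence.

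The sum $g_1$ is multiplicative under direct sums in each argument, so it is enough to consider blocks. For $c\neq0$ these give $\sum_z\psi_1(cz\overline z)=1-(q+1)=b$ in case (U), $\sum_z\psi_1(cz^2)=\varrho(c)\mathfrak g$ in the symmetric case, and $\sum_{Z\in\F^{2\times2}}\psi_1(c\det Z)=\kappa^2$ in the alternating case.
\end{proof}

Now let $U\in\HH_u^{\varepsilon'\eta^{n-1}}(R_n)$ be invertible and let $D\in\HH_r^{\varepsilon'}(R_n)$. Put $N_D=\{Z\in R_n^{u\times r}:ZD=0\}$ and
\begin{equation}\label{eq:tau}
\tau_U(D)=\frac1{|N_D|}\sum_{Z\in R_n^{u\times r}}\langle U,ZDZ^\dag\rangle_n .
\end{equation}
This is a multiplicative function of the monomial $[D]$, with $\tau_U(X)=1$ and $\tau_U([\pi^iV])=g_{n-i}(U,V)\ne0$ for $V$ invertible and $i<n$. We extend it to all monomials by giving it the value $1$ on the layers $i\ge n$.

In case (U) the \term{negative-$q$ Gaussian coefficient} is
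\[
\bbinom sk=\prod_{i=1}^k\frac{b^{s-k+i}-1}{b^i-1}\qquad(0\le k\le s),
\]
and it is zero for all other integers $s,k$. It has sign $(-1)^{k(s-k)}$ when it is non-zero, and
\begin{equation}\label{eq:swap}
\bbinom sa\bbinom{s-a}{c-a}=\bbinom sc\bbinom ca\qquad(0\le a\le c).
\end{equation}

\section{The Class Product and Class Transform}\label{sec:product}

\subsection{The Class Product and Class Power}

In \cite{GY} and \cite{FH} the coefficients of a polynomial depend on a numerical parameter, which is shifted when two polynomials are multiplied. We let the parameter be a class. Let $\Lambda$ be the group of quotients of monomials of sign $\varepsilon'$. The functions $s_i$ and $k_i$ extend additively to $\Lambda$, and $\tau_U$ extends multiplicatively.

\begin{defn}\label{def:product}
Consider finite sums $a=\sum_{v\in\Lambda}a_v(\lambda)v$ whose coefficients are complex functions of $\lambda\in\Lambda$. The \term{class product} of two such sums is
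\[
a\ast c=\sum_{v,w}a_v(\lambda w)\,c_w(\lambda)\,vw .
\]
The \term{class power} $a^{[k]}$ is the product of $k$ copies of $a$, with $a^{[0]}=1$.
\end{defn}

Each such sum acts linearly on the span of $\Lambda$ by $a\cdot w=\sum_va_v(w)\,vw$. This action is faithful and $(a\ast c)\cdot w=a\cdot(c\cdot w)$, so the product is associative. Note that $a\cdot1$ is simply $a$ evaluated at $\lambda=1$. For a function $f(\lambda)$, the sum $fa$ has coefficients $f(\lambda)a_v(\lambda)$, so that $(fa)\cdot w=f(w)\,(a\cdot w)$. Inside coefficients we write $s_i$ and $k_i$ for $s_i(\lambda)$ and $k_i(\lambda)$.

\begin{note}
In case (U) with $m=1$, the map $\sum_i a_i(\lambda)Y^iX^{r-i}\mapsto\sum_i b^{is_0}a_i(k_0+i)Y_0^iX^{r-i}$ takes the negative-$q$-product of \cite{FH} to the class product.
\end{note}

\begin{defn}\label{def:transform}
Suppose that a sum $\nu_\alpha$ is given for $\alpha=X$ and for each block $\alpha$ of sign $\varepsilon$. Write each monomial of sign $\varepsilon$ as $\alpha_1\cdots\alpha_rX^s$, with the blocks in non-decreasing order of layer. The \term{class transform} $\overline W(\nu)$ of an enumerator $W$ is obtained by replacing each monomial with
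\begin{equation}\label{eq:word}
\nu_{\alpha_1}\ast\dots\ast\nu_{\alpha_r}\ast\nu_X^{[s]}
\end{equation}
and then setting $\lambda=1$.
\end{defn}

A monomial may have several such factorisations. For the sums $\nu_\alpha$ used below, the proof of Theorem \ref{thm:main} shows that they all give the same result.

\subsection{Using the Class Product to Enumerate Hermitian Matrices}

For $0\le i<m$ let $\omega_{i,s}$ be the average of $[E]_i$ over all $E\in\HH_s^{\varepsilon'\eta^i}(\F)$. Define a linear map $L_i:\PP_i\to\PP_{i+1}$ by
\[
L_i(wX^s)=w\,\omega_{i,s}\qquad\text{for monomials $w$ not involving $X$},
\]
and put $T_n=L_{m-1}\cdots L_n:\PP_n\to\PP_m$, with $T_m$ the identity. The map $T_n$ commutes with multiplication by blocks in the layers $i<n$. It also preserves $s_0,\dots,s_n$ and the part of a monomial lying in those layers.

\begin{lem}\label{lem:lift}
Let $J=J_*\oplus0_s\in\HH_t^{\varepsilon'}(R_i)$ with $J_*=J_0\oplus\dots\oplus\pi^{i-1}J_{i-1}$ as in Lemma \ref{lem:jordan}, and lift each $J_l$ to $R_{i+1}$. The lifts of $J$ to $R_{i+1}$ are the matrices $(J_*\oplus0_s)+\pi^iE$ with $E\in\HH_t^{\varepsilon'\eta^i}(\F)$. Such a lift has class $[J_*][E_{22}]_i$, where $E_{22}$ is the lower right $s\times s$ corner of $E$. Consequently, for every $J\in\HH_t^{\varepsilon'}(R_i)$ the average class of its lifts is $L_i[J]$.
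\end{lem}

\begin{proof}
The forms \eqref{eq:invariant} of the layers below $i$ do not depend on $E$. A vector $(v_1,v_2)$ lies in $M_i$ exactly when $J_*v_1\equiv0\pmod{\pi^i}$, and this forces $v_1\equiv0\pmod\pi$. So the form of layer $i$ is $v_2^\dag E_{22}v_2'$, which gives the class. The last statement follows because $E_{22}$ is uniformly distributed and congruences lift from $R_i$ to $R_{i+1}$.
\end{proof}

Let $y_i=\sum_{c\ne0}[c]_i$, summed over the non-zero $c\in\HH_1^{\varepsilon'\eta^i}(\F)$, and let $z_i=[E]_i$ for the hyperbolic plane $E=\left(\begin{smallmatrix}0&1\\ \varepsilon'\eta^i&0\end{smallmatrix}\right)$. Starting from $\mu_m=X$ and $\partial_m=(1-\kappa^{-s_m})X^{-1}$, define for $i=m-1,\dots,0$
\begin{equation}\label{eq:mu}
\mu_i=e_i^{-1}\kappa^{-s_{i+1}}(\mu_{i+1}+y_i)+z_i\ast\partial_{i+1},\qquad
\partial_i=e_i\kappa^{s_{i+1}-1}\partial_{i+1}.
\end{equation}
The sum $\partial_m$ acts as a multiple of the $\kappa^{-1}$-derivative in $X$, so it takes polynomials to polynomials.

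\begin{thm}\label{thm:mu}
For $0\le n\le m$ and $F\in\PP_n$,
\begin{equation}\label{eq:intertwine}
T_n(XF)=\mu_n\cdot T_nF .
\end{equation}
In particular, the weight enumerator of $\HH_t^{\varepsilon'}(R)$ is $|\HH_t^{\varepsilon'}(R)|\;\mu_0^{[t]}\cdot1$.
\end{thm}

\begin{proof}
Fix $i$ and write $\omega_s=\omega_{i,s}$. We first show that
\begin{align}
\omega_{s+1}&=\big(e_i^{-1}\kappa^{-s_m}(X+y_i)+z_i\ast\partial_m\big)\cdot\omega_s,\label{eq:border}\\
(1-\kappa^{-s})\,\omega_{s-1}&=\big(e_i\kappa^{s_m-1}\partial_m\big)\cdot\omega_s,\label{eq:kernel}
\end{align}
where the left side of \eqref{eq:kernel} is zero for $s=0$.

Border $E=A\oplus0_r$, with $A$ non-singular, by a uniformly random last row and column, and clear the new entries that lie beside $A$. With probability $\kappa^{-r}$ the $r$ new entries beside $0_r$ vanish. The corner entry $c$ is then still uniform, and the class is $[E]_i[c]_i$. Otherwise a change of basis turns these $r$ entries into a unit vector. The corner can then be cleared, since $c=\theta c+\varepsilon'\eta^i\,\overline{\theta c}$, and the class is $[E]_iz_iX^{-1}$. This proves \eqref{eq:border}.

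Next count the pairs $(E,v)$ with $E$ of size $s$ and $v\ne0$ in its kernel. This gives
\[
\sum_E\big(\kappa^{\dim\ker E}-1\big)[E]_i=(\kappa^s-1)\,h_i(s-1)\,X\omega_{s-1}.
\]
Dividing by $Xh_i(s)=Xe_i\kappa^{s-1}h_i(s-1)$ proves \eqref{eq:kernel}.

We now prove \eqref{eq:intertwine} together with $T_n(\partial_m\cdot F)=\partial_n\cdot T_nF$ by downward induction on $n$. Both are trivial for $n=m$. Assume them for $n=i+1$ and let $F\in\PP_i$. By \eqref{eq:border} and \eqref{eq:kernel},
\begin{align*}
L_i(XF)&=\big(e_i^{-1}\kappa^{-s_m}(X+y_i)+z_i\ast\partial_m\big)\cdot L_iF,\\
L_i(\partial_m\cdot F)&=\big(e_i\kappa^{s_m-1}\partial_m\big)\cdot L_iF .
\end{align*}
On $\PP_{i+1}$ we have $s_m=s_{i+1}$. The map $T_{i+1}$ preserves $s_{i+1}$ and commutes with $y_i$ and $z_i$. Applying it to these two equations and comparing with \eqref{eq:mu} gives both claims for $n=i$.

Finally, by Lemma \ref{lem:lift} the average class of a matrix in $\HH_t^{\varepsilon'}(R)$ is $T_0X^t$, which equals $\mu_0^{[t]}\cdot1$ by \eqref{eq:intertwine}.
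\end{proof}

In case (U) the $\mu_i$ can be replaced by linear forms.

\begin{lem}\label{lem:linear}
In case (U), equation \eqref{eq:intertwine} also holds with $\mu_n$ replaced by $\mu_n'$, where
\[
\mu'_m=X,\qquad \mu'_i=q^{-2s_i-1}\mu'_{i+1}+\big(1+b^{-k_i-1}\big)Y_i .
\]
\end{lem}

\begin{proof}
By \cite{CH}, the number $\xi_{s,k}$ of Hermitian matrices of size $s$ and rank $k$ over $\F$ is $\xi_{k,k}$ times the Gaussian coefficient of $s$ and $k$ in base $q^2$, and $\xi_{k,k}=q^{2k-1}(1+b^{-k})\xi_{k-1,k-1}$. The same counts hold for skew-Hermitian matrices, by scaling. Pascal's rule in base $q^2$ gives
\[
\xi_{s+1,k}=\xi_{s,k}+q^{2s+1}(1+b^{-k})\,\xi_{s,k-1}.
\]
As $h_i(s)=q^{s^2}$, this says that $\omega_{i,s+1}=\big(q^{-2s_i-1}X+(1+b^{-k_i-1})Y_i\big)\cdot\omega_{i,s}$. The map $T_{i+1}$ preserves $s_i$ and $k_i$, so the induction in Theorem \ref{thm:mu} applies again.
\end{proof}

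\section{The MacWilliams Identity over Chain Rings}\label{sec:macw}

\subsection{Eigenvalues of the Association Scheme}

For $H\in\HH_t^{\varepsilon'\eta^{n-1}}(R_n)$ define
\[
K_n(H)=\sum_{J\in\HH_t^{\varepsilon'}(R_n)}\langle H,J\rangle_n\,[J]\ \in\PP_n .
\]
It depends only on the class of $H$. The congruence classes define a translation association scheme on $\HH_t^{\varepsilon'}(R)$, and the coefficient $Q_{[J]}(H)$ of $[J]$ in $K_m(H)$ is its \term{eigenvalue} for the class $[J]$ and the character $\langle H,\cdot\rangle$.

The following three rules determine every $K_n(H)$. The third extends to rings the recurrence of Delsarte \cite{DelsarteRec} on which \cite{FK} is based.

\begin{prop}\label{prop:rules}
Let $1\le n\le m$ and let $U\in\HH_u^{\varepsilon'\eta^{n-1}}(R_n)$ be invertible. Then
\begin{align}
K_n(\pi H)&=h_{n-1}(t)\,L_{n-1}K_{n-1}(H)\qquad\text{for $H$ of size $t$},\label{eq:rule1}\\
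K_n(U)&=\sum_{E\in\HH_u^{\varepsilon'\eta^{n-1}}(\F)}\langle U,E\rangle_1\,[E]_{n-1},\label{eq:rule2}\\
K_n(U\oplus H)&=K_n(U)\,\big(\tau_U\cdot K_n(H)\big),\label{eq:rule3}
\end{align}
where in each rule $H$ is any matrix of the appropriate sign.
\end{prop}

\begin{proof}
(1) By \eqref{eq:descend}, $\langle\pi H,J\rangle_n$ depends only on $J$ modulo $\pi^{n-1}$. Each matrix over $R_{n-1}$ has $h_{n-1}(t)$ lifts, so \eqref{eq:rule1} follows from Lemma \ref{lem:lift}.

(2) Group the terms of $K_n(U)$ by their reduction $J$ modulo $\pi^{n-1}$. By \eqref{eq:descend}, the lifts of $J=0$ give the right side of \eqref{eq:rule2}. Suppose that $J\ne0$. After a congruence, which replaces $U$ by another invertible matrix, we have $J=J_*\oplus0_s$ with $s<u$. By Lemma \ref{lem:lift} the class of a lift depends only on $E_{22}$. It therefore suffices to show that $E\mapsto\langle U,E\rangle_1$ is non-trivial on the group $E_{22}=0$. This follows from \eqref{eq:polar} with $Z$ supported on the first row, because the first column of $U$ is non-zero modulo $\pi$.

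(3) Let $H$ have size $r$, and write
\[
J=\begin{pmatrix}A&B\\ \varepsilon'B^\dag&D\end{pmatrix},\qquad\text{so that}\qquad
\langle U\oplus H,J\rangle_n=\langle U,A\rangle_n\langle H,D\rangle_n .
\]
For $Z\in R_n^{u\times r}$, the congruence $J\mapsto PJP^\dag$ with $P=\left(\begin{smallmatrix}I&Z\\0&I\end{smallmatrix}\right)$ fixes $D$ and acts by
\begin{equation}\label{eq:unipotent}
A\mapsto A+BZ^\dag+\varepsilon'ZB^\dag+ZDZ^\dag,\qquad B\mapsto B+ZD .
\end{equation}
Fix $B$ and $D$. If $Z\in N_D$ then \eqref{eq:unipotent} fixes $B$ and, by \eqref{eq:polar}, multiplies $\langle U,A\rangle_n$ by $\chi_n(\Tr UBZ^\dag)$. Hence $\sum_A\langle U,A\rangle_n[J]=0$ unless $B$ annihilates $N_D$ under the pairing $(B,Z)\mapsto\chi_n(\Tr UBZ^\dag)$.

This pairing is perfect because $U$ is invertible. The matrices $B=Z'D$ annihilate $N_D$, since $DZ^\dag=\varepsilon'(ZD)^\dag=0$ for $Z\in N_D$. There are $|R_n|^{ur}/|N_D|$ of them, so they form the whole annihilator.

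Each remaining $B$ thus equals $ZD$ for exactly $|N_D|$ matrices $Z$. For such a $Z$, the matrix $J$ is the image of $A'\oplus D$ under \eqref{eq:unipotent}, where $A=A'+ZDZ^\dag$. Therefore
\[
\sum_{A,B}\langle U,A\rangle_n[J]=\frac1{|N_D|}\sum_Z\langle U,ZDZ^\dag\rangle_n\sum_{A'}\langle U,A'\rangle_n[A'][D]=K_n(U)\,\tau_U(D)\,[D].
\]
Multiplying by $\langle H,D\rangle_n$ and summing over $D$ gives \eqref{eq:rule3}, as required.
\end{proof}

For non-singular $U$ and $V$ of the same sign over $\F$, of sizes at most $n$, let $Q(U,V;n)$ be the sum of $\langle U\oplus0,E\rangle_1$ over all $E$ of size $n$ congruent to $V\oplus0$. These are the known eigenvalues over $\F$ \cite{DG}\cite{SchmidtH}\cite{SchmidtS}. In case (U) they depend only on the sizes $x$ of $U$ and $k$ of $V$, and equal the negative-$q$-Krawtchouk polynomials $Q_k(x,n)$ of \cite{FH}.

\begin{thm}\label{thm:eigen}
Let $H\in\HH_t^\varepsilon(R)$ and $J\in\HH_t^{\varepsilon'}(R)$ have layers $\pi^jH_j$ and $\pi^iJ_i$, and put $r_j=s_j(H)$ and $s_i=s_i(J)$. If $r_j+s_{m-j}<t$ for some $j$ then $Q_{[J]}(H)=0$. Otherwise
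\[
Q_{[J]}(H)=\prod_{i+j=m-1}\frac{h_i(r_{j+1})}{h_i(r_{j+1}+s_i-t)}\,Q(H_j,J_i;\,r_j+s_i-t)\prod_{i+j\le m-2}g_{m-i-j}(H_j,J_i).
\]
\end{thm}

\begin{proof}
For $m=1$ this is the definition. Let $m\ge2$ and write $H=H_0\oplus\pi H'$, with $H_0$ of size $x$. Let $K_{m-1}(H')=\sum c_{w,s}\,wX^s$, where $w$ does not involve $X$. By \eqref{eq:rule3} and \eqref{eq:rule1},
\[
K_m(H)=\sum_{w,s}c_{w,s}\,h_{m-1}(t-x)\,\tau_{H_0}(w)\,w\;K_m(H_0)\big(\tau_{H_0}\cdot\omega_{m-1,s}\big).
\]
Now apply \eqref{eq:rule2} and \eqref{eq:rule3} over $\F$ to $H_0\oplus0_s$. They show that $h_{m-1}(s)K_m(H_0)(\tau_{H_0}\cdot\omega_{m-1,s})$ is the character sum of $H_0\oplus 0_s$ over $\F$, written in the variables of layer $m-1$. Hence
\begin{equation}\label{eq:recurrence}
K_m(H)=\sum_{w,s}c_{w,s}\frac{h_{m-1}(t-x)}{h_{m-1}(s)}\,\tau_{H_0}(w)\,w\sum_{E}\langle H_0\oplus0_s,E\rangle_1[E]_{m-1},
\end{equation}
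where $E$ runs over $\HH^{\varepsilon}_{s+x}(\F)$.

Only one pair $(w,s)$ can contribute to $[J]$. Its $w$ is the part of $[J]$ in the layers below $m-1$, and $s=r_1+s_{m-1}-t$. If this number is negative there is no contribution. Otherwise the multiplier of $c_{w,s}$ consists of the factors with $j=0$ in the stated formula. The pair $H'$, $wX^s$ has size $t-x$, with $s_j(H')=r_{j+1}$ and $s_i(wX^s)=s_i-x$ for $i<m$. By induction on $m$, the coefficient $c_{w,s}$ supplies the remaining vanishing conditions and the factors with $j\geq1$.
\end{proof}

In case (U) this product is a negative-$q$ counterpart of the polynomials found for general matrices in \cite{KawamuraM} and \cite{Watanabe}.

\subsection{The MacWilliams Identity}

We can now name the polynomials to be substituted. Let $\alpha=[\pi^jU]$ be a block of sign $\varepsilon$ and size $u\in\{1,2\}$, and put $n=m-j$. Every non-zero $E$ in \eqref{eq:rule2} is then non-singular. So $K_n(U)=X^u+y_\alpha$, where
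\[
y_\alpha=\sum_{c\ne0}\psi_1(Uc)\,[c]_{n-1}\quad\text{if }u=1,\qquad\qquad y_\alpha=-z_{n-1}\quad\text{if }u=2 .
\]
With $\mu_n$ as in \eqref{eq:mu}, define
\begin{equation}\label{eq:nu}
\nu_X=\mu_0,\qquad
\nu_\alpha=\frac{\kappa^{-nus_0}\,\tau_U(\lambda)}{h_0(u)\cdots h_{n-1}(u)}\,\big(\mu_n^{[u]}+y_\alpha\big).
\end{equation}
The function $\tau_U$ is given explicitly by Lemma \ref{lem:gauss}. None of these sums depends on the size $t$.

\begin{thm}[The MacWilliams Identity over Chain Rings]\label{thm:main}
Let $R$ be a finite commutative chain ring with an involution satisfying (U) or (O), let $\varepsilon=\pm1$, and let $\CC\subseteq\HH_t^\varepsilon(R)$ be an additive code. With $\nu$ as in \eqref{eq:nu},
\[
W_{\CC^\perp}=\frac{|\HH_t^\varepsilon(R)|}{|\CC|}\;\overline W_\CC(\nu).
\]
\end{thm}

\begin{proof}
For $H$ of size $r$ put $\widetilde K_n(H)=K_n(H)/|\HH_r^{\varepsilon'}(R_n)|$. Iterating \eqref{eq:rule1} gives
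\begin{equation}\label{eq:climb}
\widetilde K_m(\pi^{m-n}H)=T_n\widetilde K_n(H).
\end{equation}
We claim that if $[H]=\alpha_1\cdots\alpha_rX^s$ as in Definition \ref{def:transform}, then $\widetilde K_m(H)$ is the value of \eqref{eq:word} at $\lambda=1$. For $r=0$ this is Theorem \ref{thm:mu}.

Let $r\geq1$ and $\alpha=\alpha_1=[\pi^jU]$, with $U$ of size $u$ and $n=m-j$. No other block lies in a lower layer, so we may take $H=\pi^j(U\oplus H')$. If $H'$ has size $t'$ then
\[
|\HH^{\varepsilon'}_{u+t'}(R_n)|=h_0(u)\cdots h_{n-1}(u)\,\kappa^{nut'}\,|\HH^{\varepsilon'}_{t'}(R_n)| .
\]
Let $G(\lambda)$ be the fraction in \eqref{eq:nu}. Rule \eqref{eq:rule3} then reads
\[
\widetilde K_n(U\oplus H')=(X^u+y_\alpha)\big(G\cdot\widetilde K_n(H')\big).
\]
The function $G$ depends only on $s_0$ and on the layers below $n$, so $T_n$ commutes with its action. The map $T_n$ also commutes with $y_\alpha$. Using \eqref{eq:climb} and \eqref{eq:intertwine} we get
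\[
\widetilde K_m(H)=\big(\mu_n^{[u]}+y_\alpha\big)\cdot\big(G\cdot T_n\widetilde K_n(H')\big)=\nu_\alpha\cdot\widetilde K_m(\pi^jH').
\]
Since $[\pi^jH']=\alpha_2\cdots\alpha_rX^s$, the claim follows by induction on $r$.

Finally, $\sum_{H\in\CC}\langle H,J\rangle$ is $|\CC|$ if $J\in\CC^\perp$ and is zero otherwise. Therefore
\[
\overline W_\CC(\nu)=\sum_{H\in\CC}\widetilde K_m(H)=\frac{|\CC|}{|\HH_t^{\varepsilon'}(R)|}\,W_{\CC^\perp}.
\]
The two matrix spaces are in perfect duality and so have the same order, which completes the proof.
\end{proof}

In case (U) the identity is a substitution of $m+1$ linear forms.

\begin{cor}\label{cor:U}
In case (U), let $\CC\subseteq\HH^{+1}_t(R)$ be additive, with $W_\CC=\sum_xc_xY_0^{x_0}\cdots Y_{m-1}^{x_{m-1}}X^{x_m}$. With $\mu'_n$ as in Lemma \ref{lem:linear} and $Y_{-1}=0$, put
\[
\nu_{m-n}=q^{-n}\,b^{-ns_0-s_1-\dots-s_n}\,(\mu'_n-Y_{n-1})\qquad(0\le n\le m).
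\]
Then
\[
W_{\CC^\perp}=\frac{q^{mt^2}}{|\CC|}\sum_xc_x\;\nu_0^{[x_0]}\ast\nu_1^{[x_1]}\ast\dots\ast\nu_m^{[x_m]}\Big|_{\lambda=1}.
\]
\end{cor}

\begin{proof}
The proof of Theorem \ref{thm:main} uses $\mu_n$ only through \eqref{eq:intertwine}, so we may use $\mu_n'$ instead. Here $u=1$, $h_i(1)=q$ and $y_\alpha=-Y_{n-1}$. By Lemma \ref{lem:gauss}, $\tau_U(Y_i)=b^{n-i}$ for $i<n$, so that $\tau_U(\lambda)=b^{ns_0-s_1-\dots-s_n}$. Substituting into \eqref{eq:nu} gives the result.
\end{proof}

\begin{note}
Let $m=1$ and $Y=Y_0$. Then $q^{t^2}\nu_0^{[x]}\ast\nu_1^{[t-x]}$ at $\lambda=1$ equals $\sum_kQ_k(x,t)Y^kX^{t-k}$. In \cite{FH} the same polynomial is written as the negative-$q$-product $(X-Y)^{[x]}\ast(X+(-b^t-1)Y)^{[t-x]}$. So Corollary \ref{cor:U} agrees term by term with \cite[Theorem 4.6]{FH}.
\end{note}

\begin{exmp}
Take symmetric matrices, or equivalently quadratic forms, over a field of odd order $\kappa$. The blocks are $Y_+$ and $Y_-$, the classes of a square and a non-square, and $Y_+^2=Y_-^2$. Theorem \ref{thm:main} substitutes
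\begin{align*}
\nu_X&=\kappa^{-s_1-1}\Big(X+\tfrac{\kappa-1}2(Y_++Y_-)\Big)+(1-\kappa^{-s_1})\,z_0X^{-1},\\
\nu_{Y_\pm}&=\kappa^{-s_0-1}\tau_\pm(\lambda)\Big(X+\tfrac{\pm\mathfrak g-1}2\,Y_++\tfrac{\mp\mathfrak g-1}2\,Y_-\Big),
\end{align*}
where $z_0=Y_+Y_{\varrho(-1)}$, $\tau_\pm(X)=1$, $\tau_\pm(Y_+)=\pm\mathfrak g$ and $\tau_\pm(Y_-)=\mp\mathfrak g$.
\end{exmp}

\begin{exmp}\label{ex:rank}
In case (U) let $\varepsilon=1$ and $m=t=2$. Theorem \ref{thm:eigen} gives the following eigenvalues for the two classes of rank one.
\[
\begin{array}{c|ccc}
&H=0&H=\pi I&H=I\\ \hline
Y_0X&q^3(q-1)(q^2+1)&q^3(q-1)&0\\
Y_1X&(q-1)(q^2+1)&(q-1)(q^2+1)&q-1
\end{array}
\]
Let $\CC_1=\{aI:a=\overline a\}$, and let $\CC_2$ consist of the matrices that are divisible by $\pi$ and have zero diagonal. Then
\[
W_{\CC_1}=X^2+(q-1)Y_1^2+q(q-1)Y_0^2,\qquad W_{\CC_2}=X^2+(q^2-1)Y_1^2,
\]
so the two codes have the same rank distribution. Their duals have $q^4-1$ and $(q-1)(2q^3+q^2+1)$ words of rank one respectively, and these numbers differ. The rank distribution of a code therefore does not determine that of its dual.
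\end{exmp}

\section{Moments of the Weight Distribution}\label{sec:moments}

In this section we assume (U), take $\varepsilon=1$ and write $\HH_t=\HH_t^{+1}(R)$. We use the following identity over $\F$, from \cite[(5)]{SchmidtH} (see also \cite[Proposition 6.1]{FH}). For $0\le x\le n$ and $f\ge0$,
\begin{equation}\label{eq:fieldmoment}
\sum_kQ_k(x,n)\bbinom{n-k}{f}=(-b^n)^{n-f}\bbinom{n-x}{n-f}.
\end{equation}
We also use $(-b^n)^n=q^{n^2}$.

\subsection{Negative-$q$ Binomial Moments}

\begin{defn}
Let $\varphi$ be a sequence of integers $t\ge\varphi_1\ge\dots\ge\varphi_m\ge0$. Put $\varphi_{m+1}=0$, $|\varphi|=\sum_i\varphi_i$ and $\varphi^*_i=t-\varphi_{m+1-i}$ for $1\le i\le m$. The \term{moment function} of order $\varphi$ is
\[
B_\varphi(H)=\prod_{i=1}^m b^{\varphi_{i+1}(s_i(H)-\varphi_i)}\bbinom{s_i(H)-\varphi_{i+1}}{\varphi_i-\varphi_{i+1}} .
\]
\end{defn}

This is Birkhoff's formula for the number of submodules of a given type (see \cite{Butler}), applied to the kernel of $H$ with $b$ in place of the order of the residue field. It vanishes unless $\varphi_i\le s_i(H)$ for all $i$, and it equals $1$ when $\varphi_i=s_i(H)$ for all $i$. The matrix of its values on the classes is therefore unitriangular. Moreover,
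\begin{equation}\label{eq:Bzero}
B_\varphi(0)=B_{\varphi^*}(0),
\end{equation}
because $B_\varphi(0)$ is $b^{\sum_{i<m}\varphi_{i+1}(t-\varphi_i)}$ times the Gaussian multinomial coefficient with parts $t-\varphi_1$, $\varphi_1-\varphi_2,\dots,\varphi_m$.

\begin{prop}\label{prop:moments}
For all $H\in\HH_t$ and all $\varphi$,
\begin{equation}\label{eq:Btransform}
\sum_{J\in\HH_t}\langle H,J\rangle B_\varphi(J)=(-b^t)^{|\varphi^*|}B_{\varphi^*}(H).
\end{equation}
Consequently, every additive code $\CC\subseteq\HH_t$ satisfies
\begin{equation}\label{eq:moments}
\sum_{H\in\CC}B_\varphi(H)=\frac{(-b^t)^{|\varphi^*|}}{|\CC^\perp|}\sum_{J\in\CC^\perp}B_{\varphi^*}(J).
\end{equation}
\end{prop}

\begin{proof}
Summing \eqref{eq:Btransform} over $H\in\CC^\perp$ gives \eqref{eq:moments}. We prove \eqref{eq:Btransform} by induction on $m$, the case $m=1$ being \eqref{eq:fieldmoment}.

Let $m\geq2$ and use the notation of \eqref{eq:recurrence}. Put $t'=t-x$, $f=\varphi_m$, $p=\varphi_{m-1}$ and $s_i'=s_i(wX^s)$. By Lemma \ref{lem:gauss}, the term $(w,s)$ of \eqref{eq:recurrence} is
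\[
c_{w,s}\;q^{t'^2-s^2}\;b^{\,2x(t'-s)+x\sum_{i\le m-2}(t'-s_i')}\;w\sum_kQ_k(x,s+x)\,Y_{m-1}^kX^{s+x-k},
\]
where sums over $i$ start at $i=1$. Its monomials have $s_i=s_i'+x$ for $i<m$, and $s_m=s+x-k$. We apply $B_\varphi$ to each of them. Only the last factor of $B_\varphi$ depends on $k$, and by \eqref{eq:fieldmoment} its sum is
\[
(-1)^f\,q^{(s+x)^2}\,b^{-f(s+x)}\bbinom{s}{f-x}.
\]
If $f<x$ this vanishes. So does the right side of \eqref{eq:Btransform}, because then $\varphi_1^*>t'=s_1(H)$.

Assume that $f\ge x$, and let $\varphi'=(\varphi_1-x,\dots,\varphi_{m-1}-x)$. For $i\le m-2$, factor $i$ of $B_\varphi$ is $b^{x(s_i'-\varphi_i')}$ times factor $i$ of $B_{\varphi'}(wX^s)$. For factor $m-1$, identity \eqref{eq:swap} gives
\[
b^{f(s+x-p)}\bbinom{s+x-f}{p-f}\bbinom s{f-x}=b^{f(s+x-p)}\bbinom{p-x}{p-f}\bbinom s{p-x},
\]
and the final coefficient here is the last factor of $B_{\varphi'}(wX^s)$. When the powers of $q$ and $b$ are collected, $s$ and the $s_i'$ cancel from the exponents. The left side of \eqref{eq:Btransform} becomes
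\[
(-1)^fq^{t^2}\,b^{-fp+x\sum_{i\le m-2}(t-\varphi_i)}\bbinom{p-x}{p-f}\sum_{w,s}c_{w,s}B_{\varphi'}(wX^s).
\]
The complement of $\varphi'$ for size $t'$ is $\varphi''=(\varphi_2^*,\dots,\varphi_m^*)$. By the inductive hypothesis the last sum is $(-b^{t'})^{|\varphi''|}B_{\varphi''}(H')$. Since $(-1)^fq^{t^2}=(-b^t)^{t-f}b^{tf}$, the whole expression equals
\[
(-b^t)^{|\varphi^*|}\;b^{(t-p)(f-x)}\bbinom{p-x}{p-f}\,B_{\varphi''}(H').
\]
As $s_1(H)=t-x$, $\varphi_1^*=t-f$ and $\varphi_2^*=t-p$, the middle two factors form the first factor of $B_{\varphi^*}(H)$. As $s_{i+1}(H)=s_i(H')$, the remaining factors of $B_{\varphi^*}(H)$ form $B_{\varphi''}(H')$, as required.
\end{proof}

\subsection{MHRD Codes}

The moments allow Schmidt's linear programming argument \cite[Theorem 1]{SchmidtH} to be carried out over $R$. Let $S$ be the subring of $R$ fixed by the involution. It is a chain ring of order $q^m$, with maximal ideal $\pi S$ and residue field $\F_q$. A code is \term{linear} if it is an $S$-module.

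\begin{thm}\label{thm:singleton}
Assume (U), and let $d$ be odd with $1\le d\le t$. Every code $\CC\subseteq\HH_t$ of minimum distance at least $d$, additive or not, satisfies
\[
|\CC|\le q^{mt(t-d+1)} .
\]
An additive code attains this bound if and only if $\CC^\perp$ has no non-zero word of rank at most $t-d+1$. Linear codes attaining the bound exist for all such $R$, $t$ and $d$.
\end{thm}

\begin{proof}
Put $a=t-d+1$ and $\varphi=(d-1,\dots,d-1)$, so that $\varphi^*=(a,\dots,a)$. Because $d-1$ is even, $B_\varphi(J)$ is positive when $\rk J\le a$, and it is zero otherwise. Also $B_{\varphi^*}(H)=0$ when $\rk H\ge d$, and $(-b^t)^a=q^{ta}$ because $a\equiv t\pmod 2$. Summing \eqref{eq:Btransform} over the differences of all ordered pairs of codewords gives
\[
\sum_JB_\varphi(J)\,\Big|\sum_{H\in\CC}\langle H,J\rangle\Big|^2=q^{mta}\,|\CC|\,B_{\varphi^*}(0).
\]
All terms on the left are non-negative, and $J=0$ contributes $B_\varphi(0)|\CC|^2$. With \eqref{eq:Bzero} this proves the bound and the criterion for equality.

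For every odd $d$, Schmidt \cite[Theorems 4 and 5]{SchmidtH} constructs an $\F_q$-linear Hermitian code over $\F_{q^2}$ of dimension $ta$ and minimum distance at least $d$. Lift a basis of it to $\HH_t$. A non-trivial $S$-linear combination of the lifts has the form $\pi^jH$, where $j<m$ and $H$ reduces modulo $\pi$ to a non-zero codeword. It therefore has rank at least $d$. So the $S$-span of the lifts has $q^{mta}$ elements and minimum distance at least $d$.
\end{proof}

\begin{note}
Over a field, Schmidt's bound also holds for additive codes with $d$ even. Over a ring this fails. For $R=\F_{q^2}[\pi]/(\pi^2)$, the matrices
\[
\begin{pmatrix}c&z+\pi z'\\ \overline z+\pi\overline{z'}&\pi c\end{pmatrix},\qquad c\in\F_q,\quad z,z'\in\F_{q^2},
\]
form an additive code of size $q^5>q^4$ with $t=d=2$. Indeed, a non-zero word has class $Y_0^2$ if $z\ne0$, class $Y_0Y_1$ if $z=0\neq c$, and class $Y_1^2$ otherwise.
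\end{note}

Following \cite{FH}, we call a code that attains the bound of Theorem \ref{thm:singleton} a Maximum Hermitian Rank Distance (MHRD) code.

\begin{prop}
Let $\CC\subseteq\HH_t$ be a linear MHRD code with $d$ odd, and put $a=t-d+1$. Then for every $\varphi$,
\[
\sum_{H\in\CC}B_\varphi(H)=(-b^t)^{\sum_{i=1}^m\max(a-\varphi_i,\,0)}\,B_\varphi(0).
\]
In particular, $W_\CC$ is determined by $q$, $m$, $t$ and $d$.
\end{prop}

\begin{proof}
Suppose first that $\varphi_1\le a$. Then $B_{\varphi^*}(J)\neq0$ implies $\rk J\le a$. By Theorem \ref{thm:singleton}, only $J=0$ contributes to the right side of \eqref{eq:moments}. The formula follows from \eqref{eq:Bzero} and $|\CC^\perp|=(-b^t)^{m(d-1)}$.

Now suppose that $\varphi_1>a$. If $H\in\CC$ and $B_\varphi(H)\ne0$, then the codeword $\pi^{m-1}H$ has rank $t-s_1(H)<d$. It is therefore zero, and so $\pi$ divides $H$. For $m=1$ this means that $H=0$, and the formula holds.

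For $m\ge2$ let $\CC'$ be the set of Hermitian matrices $H'$ over $R_{m-1}$ with $\pi H'\in\CC$. It is linear and has minimum distance at least $d$. The reduction of $\CC$ modulo $\pi$ also has minimum distance at least $d$, since $\pi^{m-1}\CC\subseteq\CC$. The sizes of these two codes multiply to $|\CC|$, so both attain the bound of Theorem \ref{thm:singleton}. Moreover, $B_\varphi(\pi H')$ is the first factor of $B_\varphi(0)$ times $B_{(\varphi_2,\dots,\varphi_m)}(H')$. The formula now follows by induction on $m$, applied to $\CC'$.

Finally, the moments determine $W_\CC$ because the matrix of the $B_\varphi$ is unitriangular.
\end{proof}

\end{document}
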